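# A short proof of the inverse mapping theorem for inner prederivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geoffroy and Marcelin proved that if a set-valued mapping $F$ is metrically regular at a point of its graph, and has there an inner prederivative $H$ whose inverse has finite outer norm, then $H^{-1}$ is an inner prederivative of $F^{-1}$. We derive this theorem, in arbitrary normed spaces, from the definitions and one chain of three inequalities. A similar distance estimate proves their stability theorem. In that result, uniform convergence of the excesses can be weakened to pointwise convergence, and compactness of the values of the limit mapping to closedness of its value at the reference point.

**Mathematics Subject Classification.** 49J52, 49J53.

**Keywords and phrases.** Inner prederivative, positively homogeneous set-valued mapping, metric regularity, inverse mapping theorem.

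## 1. Introduction

In [4], Geoffroy and Marcelin carried Ioffe's inner prederivatives [6] over to set-valued mappings. Their inverse mapping theorem ([4], Thm. 2.5) says that, for a metrically regular mapping, an inner prederivative may be inverted as soon as its inverse has finite outer norm. Their proof, the only one known to us, passes to the Aubin property of the inverse mapping and applies it at an auxiliary point.

The purpose of this note is to show that both steps can be removed. The definition of an inner prederivative bounds precisely the distance that appears on the right-hand side of the metric regularity inequality, and the left-hand side is the distance to be estimated. This way of using a regularity estimate is classical and goes back to Lyusternik's tangent space theorem [8]. Our contribution is to observe that it yields the whole of the theorem of Geoffroy and Marcelin (see Thm. 2.3). No result from [4] or elsewhere is used in the proofs.

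In what follows, $X$ and $Y$ are real normed spaces, not necessarily complete, with closed unit balls $\mathbb B_X$ and $\mathbb B_Y$. We write $\mathbb B_r(x)$ for the closed ball with center $x$ and radius $r$, and $d(x,A)=\inf_{a\in A}\|x-a\|$, with $d(x,\emptyset)=\infty$. A mapping $F:X\rightrightarrows Y$ has graph $\operatorname{gph}F=\{(x,y)\mid y\in F(x)\}$ and inverse $F^{-1}(y)=\{x\mid y\in F(x)\}$.

A mapping $H:X\rightrightarrows Y$ is *positively homogeneous* if $0\in H(0)$ and $H(\lambda x)=\lambda H(x)$ for all $x\in X$ and $\lambda>0$. This means that its graph is a cone containing the origin, so $H^{-1}$ is then positively homogeneous too.

**Definition 1.1** (Inner prederivatives, [4]). Let $F:X\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{gph}F$. A positively homogeneous mapping $H:X\rightrightarrows Y$ is an *inner prederivative* of $F$ at $\bar x$ for $\bar y$ if to each $\delta>0$ there corresponds $a>0$ with

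$$H(x-\bar x)\subset F(x)-\bar y+\delta\|x-\bar x\|\mathbb B_Y\quad\text{for all }x\in\mathbb B_a(\bar x).\tag{1.1}$$

Section 2 contains the proof of the inverse mapping theorem, followed by two examples about its hypotheses. In Section 3 we treat the stability theorem of [4] in the same manner. Section 4 compares the argument with earlier ones.

## 2. Inverse mapping theorem

We first recall the two notions that enter the statement (see [2]).

**Definition 2.1** (Outer norm). For a positively homogeneous mapping $T$ between normed spaces, set

$$\|T\|^+=\sup\{\|v\|\mid v\in T(u),\ \|u\|\le 1\}.$$

If $\|T\|^+$ is finite, then

$$\|v\|\le\|T\|^+\|u\|\quad\text{whenever }v\in T(u).\tag{2.1}$$

Indeed, for $t>\|u\|$ we have $v/t\in T(u/t)$, hence $\|v\|\le t\|T\|^+$, and we let $t$ decrease to $\|u\|$.

**Definition 2.2** (Metric regularity). A mapping $F:X\rightrightarrows Y$ is *metrically regular* at $\bar x$ for $\bar y\in F(\bar x)$ if there is $\kappa>0$ such that

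$$d(x,F^{-1}(y))\le\kappa\,d(y,F(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).\tag{2.2}$$

The next statement is Theorem 2.5 of [4], where the spaces are taken to be Banach spaces.

**Theorem 2.3** (Inverse mapping theorem). *Let $F:X\rightrightarrows Y$ be metrically regular at $\bar x$ for $\bar y$, and let $H$ be an inner prederivative of $F$ at $\bar x$ for $\bar y$ with $\|H^{-1}\|^+<\infty$. Then $H^{-1}$ is an inner prederivative of $F^{-1}$ at $\bar y$ for $\bar x$.*

*Proof.* Translating the graph of $F$, we may suppose that $(\bar x,\bar y)=(0,0)$. Put $c=1+\|H^{-1}\|^+$ and fix $\delta>0$. Choose $a>0$ so small that (2.2) holds on $a\mathbb B_X\times a\mathbb B_Y$ and (1.1) holds with $\delta/(2\kappa c)$ in place of $\delta$.

Let $\|y\|\le a/c$ and $x\in H^{-1}(y)$. By (2.1), $\|x\|\le c\|y\|\le a$. Since $y\in H(x)$,

$$d(x,F^{-1}(y))\ \le\ \kappa\,d(y,F(x))\ \le\ \frac{\delta}{2c}\|x\|\ \le\ \frac{\delta}{2}\|y\|.\tag{2.3}$$

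If $y\ne0$, this distance is strictly less than $\delta\|y\|$. If $y=0$, then $x=0\in F^{-1}(0)$. In both cases $x\in F^{-1}(y)+\delta\|y\|\mathbb B_X$, as required. □

**Remark 2.4.** Inequality (2.2) was used only at points of $(\bar x,\bar y)+\operatorname{gph}H$, so it suffices to assume it at those points near $(\bar x,\bar y)$.

The proof also preserves the order of approximation. Under the assumptions of the theorem, suppose that for some $M>0$ and $p>1$ we have $d(\bar y+v,F(\bar x+u))\le M\|u\|^p$ for all small $u$ and all $v\in H(u)$. Using this bound for the middle inequality of (2.3), and (2.1) for the last one, we get

$$d(\bar x+u,F^{-1}(\bar y+v))\le\kappa M\big(\|H^{-1}\|^+\big)^p\|v\|^p$$

for all small $v$ and all $u\in H^{-1}(v)$.

Neither hypothesis of Theorem 2.3 can be omitted. In the two examples below the reference point is the origin.

**Example 2.5** (The outer norm). On the Euclidean plane, let $F(x_1,x_2)=\{x_1+x_2^2\}$ and $H(x_1,x_2)=\{x_1\}$. Since $x_2^2\le\|x\|^2$, the mapping $H$ is an inner prederivative of $F$. The point $(y-x_2^2,x_2)$ belongs to $F^{-1}(y)$ and lies at distance $d(y,F(x))$ from $x$, so (2.2) holds with $\kappa=1$. However, $H^{-1}(0)=\{0\}\times\mathbb R$ is not contained in $F^{-1}(0)$. Thus $H^{-1}$ is not an inner prederivative of $F^{-1}$.

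Fixing $x=\bar x$ or $y=\bar y$ in (2.2) leads to the weaker properties called *semiregularity* and *subregularity* (see [1]). Even together, they cannot replace metric regularity.

**Example 2.6** (The regularity). On the real line, let

$$F(x)=\{2x\}\cup\{y\in\mathbb Q\mid |y-x|\le x^2\},\qquad H(x)=\{x\}.$$

The second set in the union is never empty, so $H$ is an inner prederivative of $F$. Also $\|H^{-1}\|^+=1$. We have $F(0)=\{0\}$ and $y/2\in F^{-1}(y)$, and every element of $F(x)$ has modulus at least $|x|/2$ when $|x|\le1/2$. Hence, for all $y$ and all $|x|\le 1/2$,

$$d(0,F^{-1}(y))\le\tfrac12\,d(y,F(0)),\qquad d(x,F^{-1}(0))\le|x|\le2\,d(0,F(x)).$$

Yet for irrational $y$ we have $F^{-1}(y)=\{y/2\}$, while $H^{-1}(y)=\{y\}$. Thus $H^{-1}$ is not an inner prederivative of $F^{-1}$.

## 3. Stability of inner prederivatives

Working with distances also shortens the passage to the limit in (1.1). Recall that the *lower limit* $\liminf_n A_n$ of a sequence of sets consists of the points $v$ such that $d(v,A_n)\to0$. The *excess* of $A$ over $B$ is $e(A,B)=\sup_{z\in A}d(z,B)$, taken to be $0$ if $A$ is empty.

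**Theorem 3.1.** *Let $F,F_n:X\rightrightarrows Y$, and let $H,H_n:X\rightrightarrows Y$ be positively homogeneous $(n=1,2,\dots)$. Let $\bar x\in X$, $\alpha>0$ and $\bar y_n\to\bar y$ in $Y$. Suppose that:*

(1) *for each $\delta>0$ there is $a>0$, independent of $n$, such that*

$$H_n(x-\bar x)\subset F_n(x)-\bar y_n+\delta\|x-\bar x\|\mathbb B_Y\quad\text{for all }x\in\mathbb B_a(\bar x)\text{ and all }n;$$

(2) *$e(F_n(x),F(x))\to0$ for each $x\in\mathbb B_\alpha(\bar x)$;*

(3) *$H(u)\subset\liminf_nH_n(u)$ for each $u\in\alpha\mathbb B_X$;*

(4) *$F(\bar x)$ is closed.*

*Then $\bar y\in F(\bar x)$, and $H$ is an inner prederivative of $F$ at $\bar x$ for $\bar y$.*

*Proof.* Fix $\delta>0$ and take $a\le\alpha$ as in (1). Let $x\in\mathbb B_a(\bar x)$ and $v\in H(x-\bar x)$. By (3), there are points $v_n\in H_n(x-\bar x)$, defined for large $n$, with $v_n\to v$. By (1), $\bar y_n+v_n$ lies within $\delta\|x-\bar x\|$ of a point of $F_n(x)$. Therefore

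$$d(\bar y+v,F(x))\le\|\bar y+v-\bar y_n-v_n\|+\delta\|x-\bar x\|+e(F_n(x),F(x)).$$

Letting $n\to\infty$ and using (2), we obtain $d(\bar y+v,F(x))\le\delta\|x-\bar x\|$.

If $x\ne\bar x$, it follows that $v\in F(x)-\bar y+2\delta\|x-\bar x\|\mathbb B_Y$. If $x=\bar x$, the same inclusion follows from (4), and the choice $v=0$ gives $\bar y\in F(\bar x)$. As $\delta$ is arbitrary, the theorem is proved. □

**Remark 3.2.** Theorem 3.1 of [4] has the same conclusion. It assumes (1) and (3), uniform convergence on $\mathbb B_\alpha(\bar x)$ in (2), and compactness of $F(x)$ for every $x$ in this ball. It is therefore contained in the result above. Assumption (4) cannot be deleted, as is shown by $F_n\equiv[0,1]$, $F\equiv(0,1]$, $H_n=H\equiv\{0\}$ and $\bar y_n=0$.

## 4. Comparison with earlier arguments

The closest work is the original proof in [4]. It draws on the same three facts as ours, namely regularity, inclusion (1.1) and the bound (2.1). With the reference point at the origin, it runs as follows.

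1. Metric regularity of $F$ is converted into the Aubin property of $F^{-1}$ ([4], Prop. 2.4).
2. For $x\in H^{-1}(y)$, an auxiliary point $y'\in F(x)$ close to $y$ is selected.
3. Two interdependent radii are adjusted so that $x$, $y$ and $y'$ all remain in the neighborhoods where the Aubin property holds.
4. That property is used to pass from $F^{-1}(y')$ to $F^{-1}(y)$.

In (2.3) the quantity $d(y,F(x))$ is bounded as it stands. Hence the Aubin property and the point $y'$ never appear, and the only localization to be checked is that $x$ is small when $y$ is.

The idea behind (2.3) is the one used to deduce Lyusternik's theorem [8] from a regularity estimate. If $f$ is differentiable and metrically regular at $\bar x$, and $f'(\bar x)u=0$, then

$$d\big(\bar x+tu,f^{-1}(f(\bar x))\big)\le\kappa\|f(\bar x+tu)-f(\bar x)\|=o(t).$$

As Ioffe points out in [7], Lyusternik's own estimate was restricted to the kernel of the derivative. In our proof the graph of $H$ plays the part of this kernel (see Rem. 2.4). A related argument for level sets of set-valued mappings, under directional subregularity, appears in the work of Gfrerer and Outrata ([5], Prop. 4.1). Inversion theorems based on other notions of set-valued differentiability can be found in [3, 9].
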